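# Higher Dimensional Consensus: Doubly Exponential Performance-Speed Tradeoffs in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper bounds the worst-case tradeoff between accuracy and speed in higher dimensional consensus (HDC), a linear iteration with constant real weights in which sensors converge to combinations of the states of anchors. We construct a directed network with $N$ nodes and three anchors, in which each sensor hears two nodes and must follow one anchor. The steady state error, measured by the maximum absolute row sum, can be made arbitrarily small. Yet every convergent choice of weights that is more accurate than the all-zero weights has convergence time $1/(1-\rho)\ge 2^{2^{\Omega(N)}}$, where $\rho$ is the spectral radius of the sensor iteration.

We then show how the tradeoff depends on the number of anchors. For targets with entries in $[-1,1]$, consider the convergence time needed to come within a fixed $\eta\in(0,1/3]$ of the best possible error. Its worst case over directed networks is $1$ with one anchor, at most $2^{O(N^3\log N)}$ with two, and $2^{2^{\Theta(N)}}$ with three. With an unrestricted number of anchors, it lies between $2^{2^{N^{2-o(1)}}}$ and $2^{2^{O(N^2)}}$.

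## I. Introduction

This paper studies the limits of weight design in *higher dimensional consensus* (HDC), the framework of Khan, Kar, and Moura [1] that covers leader-follower algorithms, sensor localization [2], and average-consensus [3]. Anchors hold fixed states, and each sensor repeatedly forms a linear combination of its own state and those it hears. The learning problem of [1] asks for weights that bring the limit as close as possible to a prescribed linear function of the anchors' states, subject to a bound on the spectral radius.

This problem is non-convex. In [1], the spectral radius is replaced by a norm and the error by an upper bound, and a performance-speed tradeoff is read from a convex Pareto front. We ask how good a tradeoff *any* design method can deliver. The answer has two parts.

**Lower Bounds: Slow Networks.** With three anchors, there are directed networks on which arbitrarily small error is possible, but any improvement on doing nothing takes time $2^{2^{\Omega(N)}}$ (Theorem 1). With many anchors and a $0/1$ target, error $1/3$ can take time $2^{2^{N^{2-o(1)}}}$ (Theorem 2). These bounds cover all constant real weights, of any sign and size.

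**Upper Bounds: The Number of Anchors.** For bounded targets, the first bound is optimal up to the constant in the top exponent, and the second up to the $o(1)$. With two anchors, singly exponential time always suffices at fixed accuracy. With one anchor there is no tradeoff (Theorem 3). Doubly exponential behavior therefore begins at exactly three anchors.

Singly exponential convergence times are known for particular consensus weights on directed graphs [4]. Whether convergent weights exist has been studied through diagonal stabilization [5], affine formation control [6], and sparse stable matrices [7]. Static output feedback stabilization is $\exists\mathbb R$-complete [8]. In our setting stability alone is trivial, and the obstruction comes from accuracy. Graph filters and time-varying weights [9], [10] also compute linear maps over networks, but lie outside the HDC model. We know of no earlier worst-case bounds on the tradeoff considered here.

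Our three-anchor network uses repeated squaring by points and lines, the idea behind the doubly exponential spread of order types of Goodman, Pollack, and Sturmfels [11]. Here each sensor can be confined to only one line, the targets carry no sign information, and small distances must be converted into slow modes. Our many-anchor network uses Behrend sets [12] in the manner of Ruzsa and Szemerédi [13]. Balogh, Kronenberg, Pokrovskiy, and Szabó [14] pack a long chain into few vertices in a similar way for bootstrap percolation.

### A. Organization of the Paper

Section II collects notation and two known facts, and Section III defines the tradeoff. Sections IV and V prove the lower bounds, and Section VI the upper bounds. Section VII concludes. Two auxiliary lemmas are in the appendices.

## II. Preliminaries

### A. Networks and Matrices

A network is a directed graph with $K$ anchors and $M$ sensors, $N=K+M$. Node $v$ *hears* node $w$ if there is a link $w\to v$. Anchors hear no one. We write $\|\cdot\|$ for the maximum absolute row sum, $\rho(\cdot)$ for the spectral radius, and $\mathbf e_j$ for the $j$th unit row vector. All implied constants are absolute.

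### B. Two Known Facts

**Fact 1** (Basu and Roy [15, Theorem 4]). Let a nonempty subset of $\mathbb R^k$ be defined by $s$ equations and weak inequalities, with integer polynomials of degree at most $d\ge2$ and coefficients of at most $\beta$ bits. Then it contains a point of Euclidean norm at most $2^{(\beta+\log s)d^{O(k)}}$.

**Fact 2** (Behrend's construction [12]). There is a set $A\subseteq\{1,\dots,n\}$ with $|A|\ge ne^{-O(\sqrt{\log n})}$ such that, for $r\le4$, the equation $a_1+\dots+a_r=ra$ holds in $A$ only when every $a_i=a$.

To obtain this form, let $h=\lceil\sqrt{\log n}\rceil$ and $b=\lfloor n^{1/h}/4\rfloor$. Among the integers with $h$ digits in base $4b$, all less than $b$, keep those with the most frequent sum of squared digits. There are at least $b^h/(hb^2)$ of them. Sums of at most four have no carries, so strict convexity of the sphere gives the property. Finally, shift the set by one.

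## III. Problem Formulation

The HDC iteration is
$$\mathbf X(t+1)=\mathbf P\mathbf X(t)+\mathbf B\mathbf U,$$
where $\mathbf U$ holds the anchors' states. The entries of $\mathbf B\in\mathbb R^{M\times K}$ and the off-diagonal entries of $\mathbf P\in\mathbb R^{M\times M}$ vanish where there is no link. As in [1], the diagonal of $\mathbf P$ is unrestricted.

Put $\mathbf L=\mathbf I-\mathbf P$. We call such weights a *design* if $\mathbf L$ is invertible, and set $\mathbf Z=\mathbf L^{-1}\mathbf B$. The design is *convergent* if $\rho(\mathbf P)<1$, and then $\mathbf X(t)\to\mathbf Z\mathbf U$. Its *convergence time* is $1/(1-\rho(\mathbf P))$. Since $\|\mathbf P^t\|\ge\rho^t\ge1-t(1-\rho)$, halving the worst initial deviation takes at least half this many iterations.

The target $\mathbf W$ is an $M\times K$ matrix, scaled throughout to have entries in $[-1,1]$. The *error* of a design is $\|\mathbf Z-\mathbf W\|$. Let $E_*$ be the infimum of the error over all designs. For $0\le\varepsilon<1$ and $0<\eta<1$, define
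$$E(\varepsilon)=\inf\{\|\mathbf Z-\mathbf W\|:\ \rho(\mathbf P)\le\varepsilon\},$$
$$T(\eta)=\inf\Big\{\frac1{1-\rho(\mathbf P)}:\ \rho(\mathbf P)<1,\ \|\mathbf Z-\mathbf W\|\le E_*+\eta\Big\}.$$
Thus $E(\varepsilon)$ is the value of the learning problem of [1] before relaxation, and $T(\eta)$ describes the same tradeoff in terms of time.

Let $\mathbf z_v$ be row $v$ of $\mathbf Z$, with $\mathbf z_j=\mathbf e_j$ for anchor $j$. The matrix $\mathbf L$ is block triangular with respect to the strongly connected components. Hence a sensor $v$ on no cycle has $L_{vv}\ne0$, and

$$\mathbf z_v\in\operatorname{span}\{\mathbf z_w:\ v\text{ hears }w\}.\tag{1}$$

Likewise, $Z_{vj}=0$ if there is no path from anchor $j$ to $v$.

## IV. Lower Bound: Three Anchors

A sensor *follows* anchor $j$ if its row of $\mathbf W$ is $\mathbf e_j$. When every sensor follows an anchor, the design $\mathbf B=\mathbf 0$, $\mathbf P=\mathbf 0$ has error exactly $1$.

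**Theorem 1.** For every $n\ge1$ there is a directed network with three anchors and $5n+51$ sensors, each hearing two nodes and following one anchor, such that $E_*=0$ and
$$T(\eta)\ge\frac13\Big(\frac2\eta\Big)^{2^n}\qquad\text{for all }0<\eta<1.$$
In particular, $E(\varepsilon)=1$ for all $\varepsilon\le1-3\cdot2^{-2^n}$.

The proof is completed in Section IV-D, after we describe the network and analyze its two parts.

### A. The Network

A *test* on nodes $(v,w)$ is a new sensor that hears $v$ and $w$, follows anchor 2, and is heard by no one. For $m\ge3$, the network $\mathcal G_m$ has the following sensors, where $0\le k<m$ and $i=1,2$.

| Sensor | Hears | Follows anchor |
|---|---|---|
| $c_0$ | anchors 2 and 3 | 3 |
| $f_k$ | $c_k$, anchor 1 | 1 |
| $b_k$ | $c_k$, anchor 1 | 3 |
| $c_{k+1}$ | $f_k$, anchor 3 | 3 |
| $r$ | anchors 1 and 3 | 3 |
| $p_i$ | $q_i$, $r$ | 3 |
| $q_i$ | $p_i$, anchor 1 | 3 |

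It also has tests on $(b_k,\text{anchor }3)$ and $(b_k,c_{k+1})$ for each $k$, and on
$$(r,c_{m-2}),\quad(q_1,c_{m-1}),\quad(p_2,c_{m-1}),\quad(p_1,c_m),\quad(q_2,c_m).\tag{2}$$
There are $5m+11$ sensors. The only cycles are $p_1\leftrightarrow q_1$ and $p_2\leftrightarrow q_2$.

**Lemma 1.** For $0<y_0\le\tau\le1/2$, the network $\mathcal G_m$ has a design with error $O(\tau)$ and $\mathbf z_{c_0}=(0,y_0,1)$.

*Proof.* Put $x_0=0$, $x_{k+1}=\tau y_k$, and $y_{k+1}=x_{k+1}^2$. Take
$$\mathbf z_{c_k}=(x_k,y_k,1),\qquad\mathbf z_{b_k}=(0,y_k,1),\qquad\mathbf z_{f_k}=(1,\tau y_k,\tau).$$
Give a sensor paired with $c_k$ in (2) the row $(x_k,0,1)$. Give a test on two nodes with rows $(x,y,1)$ and $(x',y',1)$ the row $\big(\frac{x'-x}{y'-y},1,0\big)$. In every test $y'\ne y$, and the first entry has modulus at most $2\tau$. All rows are thus within $O(\tau)$ of their targets.

Off the cycles, each row is a combination of the two rows heard. On the cycles, writing $x_v$ for the first entry of $\mathbf z_v$,
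$$\mathbf z_{p_i}=(1-g_i)\mathbf z_{q_i}+g_i\mathbf z_r,\qquad \mathbf z_{q_i}=\mathbf z_{p_i}+(x_{q_i}-x_{p_i})\mathbf e_1,$$
where
$$g_i=\frac{x_{q_i}-x_{p_i}}{x_{q_i}-x_r}.\tag{3}$$
With zero self-weights, $\det\mathbf L=g_1g_2$. This is nonzero because $x_1>\dots>x_m$. ∎

### B. Repeated Squaring

Fix any design on $\mathcal G_m$ with error at most $\eta<1$. The row $\mathbf z$ of a sensor following anchor $j$ satisfies
$$z_j>0,\qquad\sum_{l\ne j}|z_l|\le\eta-|1-z_j|\le\eta z_j.\tag{4}$$
If $v$ follows anchor 3, or is anchor 3, we can therefore write $\mathbf z_v=\sigma_v(x_v,y_v,1)$ with $\sigma_v>0$ and $|x_v|+|y_v|\le\eta$. We abbreviate $(x_{c_k},y_{c_k})$ to $(x_k,y_k)$.

**Lemma 2.** If there is a test on $(v,w)$, then $y_v\ne y_w$ and $|x_w-x_v|\le|y_w-y_v|$.

*Proof.* By (1), the row of the test is $\mathbf h=\alpha(x_v,y_v,1)+\beta(x_w,y_w,1)$. Hence
$$h_1-x_vh_3=\beta(x_w-x_v),\qquad h_2-y_vh_3=\beta(y_w-y_v).$$
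By (4), $h_2>|h_1|+|h_3|$, so
$$h_2-y_vh_3>|h_1|+(1-|y_v|)|h_3|\ge|h_1-x_vh_3|.$$
Both claims follow. ∎

**Lemma 3.** For $0\le k<m$, we have $y_k\ne0$ and
$$|y_{k+1}|\le\eta\,|x_{k+1}|\frac{|y_k|}{1+|y_k|},\qquad|x_{k+1}|\le3|y_k|.\tag{5}$$

*Proof.* By (1), $\mathbf z_{f_k}=(\mu,\lambda y_k,\lambda)$ for some $\mu,\lambda$. By (4), $\mu>0$ and $|\lambda|(1+|y_k|)\le\eta\mu$. Applying (1) to $c_{k+1}$ gives $y_{k+1}=x_{k+1}\lambda y_k/\mu$. This proves the first inequality, and in particular $|y_{k+1}|\le|y_k|$.

Applying (1) to $b_k$ gives $y_{b_k}=y_k$. By Lemma 2, its two tests give $y_k\ne0$, $|x_{b_k}|\le|y_k|$, and $|x_{k+1}-x_{b_k}|\le2|y_k|$. ∎

Each group of five sensors therefore squares a small quantity, whatever weights are chosen.

### C. From a Small Coordinate to a Slow Mode

We show that a cycle is slow when its number $g_i$ in (3) is small and positive. The targets do not determine this sign, which is why the network has two cycles with their roles interchanged.

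**Lemma 4.** If the design is convergent and $|y_{m-3}|\le1/12$, then $1-\rho(\mathbf P)\le9|y_{m-3}|$.

*Proof.* Let $\delta=3|y_{m-3}|\in(0,1/4]$. By (5),
$$|y_k|\le\tfrac\delta3|x_k|\quad(m-2\le k\le m),\qquad|x_{k+1}|\le\delta|x_k|\quad(k=m-2,\,m-1).$$
Since $y_{m-1}\ne0$, also $x_{m-1}\neq0$. Write $\bar x_v=x_v/x_{m-1}$.

Anchor 2 has no path to $r$, $p_i$, or $q_i$, so their $y$-coordinates vanish. By Lemma 2, a sensor $v$ paired with $c_k$ in (2) has $|x_v-x_k|\le|x_k|/12$. Thus
$$\bar x_{q_1},\bar x_{p_2}\in\big[\tfrac{11}{12},\tfrac{13}{12}\big],\qquad|\bar x_{p_1}|,|\bar x_{q_2}|\le\tfrac13,\qquad|\bar x_r|\ge\tfrac{11}{12\delta}.$$
Define $g_1,g_2$ by (3). After division by $x_{m-1}$, their numerators have opposite signs and modulus at most $3/2$. Their denominators have the same sign and modulus at least $\frac{11}{12\delta}-\frac{13}{12}\ge\frac1{2\delta}$. So one of the cycles, which we call $p\leftrightarrow q$, has $0<g\le3\delta<1$.

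Apply the functional $\mathbf z\mapsto z_1-x_rz_3$ to row $p$ of $\mathbf L\mathbf Z=\mathbf B$, and take the third entry of row $q$. We get
$$L_{pp}\sigma_p(x_p-x_r)+L_{pq}\sigma_q(x_q-x_r)=0,\qquad L_{qq}\sigma_q+L_{qp}\sigma_p=0.$$
Hence $L_{pq}L_{qp}=(1-g)L_{pp}L_{qq}$. The eigenvalues $\lambda_1,\lambda_2$ of this diagonal block of $\mathbf L$ satisfy
$$\lambda_1\lambda_2=gL_{pp}L_{qq}\le g(\lambda_1+\lambda_2)^2/4.$$
It follows that $(\lambda_1-\lambda_2)^2\ge(1-g)(\lambda_1+\lambda_2)^2$, and the eigenvalues are real. They lie in $[1-\rho,1+\rho]$, where $\rho=\rho(\mathbf P)$, so $|\lambda_1-\lambda_2|\le\rho(\lambda_1+\lambda_2)$. Therefore $1-\rho\le1-\rho^2\le g\le3\delta$. ∎

### D. Proof of Theorem 1

Take $\mathcal G_m$ with $m=n+8$. Lemma 1 gives $E_*=0$.

Consider a convergent design with error at most $\eta<1$. Starting from $|y_0|\le\eta$, the first inequality in (5) gives $|y_k|\le\eta/(k+1)$ by induction. So $3|y_5|\le\eta/2$. The two inequalities together give $3|y_{k+1}|\le(3|y_k|)^2$, whence
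$$3|y_{n+5}|\le(\eta/2)^{2^n}\le1/4.$$
Lemma 4 now gives $1-\rho(\mathbf P)\le3(\eta/2)^{2^n}<3\cdot2^{-2^n}$, which proves both claims. ∎

The example is robust. If $\mathbf W'$ is any matrix with $\|\mathbf W'-\mathbf W\|\le1/4$, then error $1/2$ relative to $\mathbf W'$ still requires time $2^{2^n}/3$. The same time is required for error below $1/3$ relative to $\mathbf W$ in any induced $\ell_p$ norm, since these norms bound every entry.

## V. Lower Bound: Many Anchors

With many anchors, almost quadratically many squarings fit into one network.

**Theorem 2.** For every sufficiently large $N$ there are a directed network with $N$ nodes and a target with entries in $\{0,1\}$ such that $E_*=0$ and
$$T(\eta)\ge(1/\eta)^{2^{J}}\quad\text{for all }0<\eta\le1/3,\qquad\text{where }J\ge N^2e^{-O(\sqrt{\log N})}.$$

### A. Probes

Let $\mathcal H$ be an acyclic network. A *probe* is a path from an anchor to a sensor that is the only path in $\mathcal H$ between its ends. Suppose that a list of probes is given, and that every link leaving an anchor starts one of them.

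We *complete* $\mathcal H$ by adding a link from each anchor $j$ to each sensor that is reachable from $j$ but lies on no listed probe from $j$. The *gain* of a link $w\to v$ is $-L_{vw}/L_{vv}$ if $w$ is a sensor, and $B_{vw}/L_{vv}$ if $w$ is an anchor.

**Lemma 5.** In every design on the completed network, if $v$ lies on a listed probe from $j$, then $Z_{vj}$ is the product of the gains along the probe up to $v$. Conversely, any gains on $\mathcal H$ extend to a design in which all other entries of $\mathbf Z$ are zero.

*Proof.* Completion does not change which nodes are reachable from $j$. By uniqueness of the path, the only node heard by $v$ that equals $j$ or is reachable from $j$ is its predecessor on the probe. This gives the product formula by induction. Any other sensor either is unreachable from $j$, or has an added link from $j$ whose gain can cancel its entry in column $j$. ∎

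### B. The Network

A *stage* is a path of sensors $u_0\to u_1\to u_2$. We use a sequence of $S$ stages. Consecutive stages $u,u'$ are joined by two *couplings*, $j=1,2$. Coupling $j$ has two anchors $\alpha,\beta$, a sensor $o$, and four listed paths, marked $1$ or $0$:
$$\begin{array}{ll}
\alpha\to o\to u_0\quad(1),&\alpha\to o\to u_0'\to\dots\to u_{j-1}'\quad(0),\\
\beta\to o\to u_0'\to\dots\to u_j'\quad(1),&\beta\to o\to u_0\to u_1\to u_2\quad(0).
\end{array}\tag{6}$$
For the first stage we add an anchor $\omega$ and the path $\omega\to u_0\to u_1\to u_2$, marked $1$. For the last stage we add a sensor $c_0$, two anchors named 2 and 3, and the paths
$$3\to c_0\quad(1),\qquad3\to c_0\to u_0\quad(1),\qquad2\to c_0\to u_0\to u_1\to u_2\quad(0).\tag{7}$$
The network $\mathcal H$ is the union of these paths. We set $W_{vj}=1$ if a path marked $1$ runs from anchor $j$ to $v$, and $W_{vj}=0$ otherwise.

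The stages share nodes as follows. Let $n$ be even and let $A$ be as in Fact 2. Index the stages lexicographically by $(a,k)\in A\times\{1,\dots,n\}$, so that $S=n|A|$. A shared sensor is a triple (type, parity, position).

- Sensor $u_i$ of stage $(a,k)$ is $(\mathsf u_i,\ k\bmod2,\ k+(i+2)a)$.
- In coupling $j$ between $(a,k)$ and $(a,k+1)$, the sensor $o$ is $(\mathsf o_j,\ k\bmod2,\ k+a)$. The anchors are $\alpha_{j,k}$ and $\beta_{j,k}$, the same for all $a$.
- Couplings between $(a,n)$ and the next stage $(a',1)$ use new sensors $o$ and new anchors.

There are $O(n)$ nodes in total, and $\mathcal H$ is acyclic.

**Lemma 6.** All listed paths are probes. Different stages have no link in common, and different couplings have no link incident to their sensors $o$ in common. Probes from the same anchor in different couplings share no sensor.

*Proof.* Consider any path of $r\le4$ links from $\alpha_{j,k}$ or $\beta_{j,k}$. Its first sensor has type $\mathsf o_j$ and parity $k\bmod2$, and the parity can change only on the second link. It ends at position
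$$k+a_1+\dots+a_r+\chi,\qquad a_i\in A,$$
where $\chi=1$ if the parity changed and $\chi=0$ otherwise. A listed path ends at position $k+ra+\chi$. The type and parity of the end determine $r$ and $\chi$. By Fact 2, a path with the same end has every $a_i=a$, so it is the listed path. The same formula shows that listed paths from this anchor with different $a$ share no sensor.

From any other anchor there is at most one route into the sensors of type $\mathsf u_0$ of each parity. Here we use that $n$ is even. Fact 2 with $r\le2$ gives uniqueness from there on.

Finally, the two ends of a link between shared nodes determine its role, then $a$ by the difference of positions (with $\alpha_{j,k},\beta_{j,k}$ at position $k$), and then $k$. ∎

### C. Proof of Theorem 2

Complete $\mathcal H$. Then attach the network $\mathcal G_3$ of Section IV by identifying $c_0$ and anchors 2 and 3 with their namesakes. The sensors of $\mathcal G_3$ keep their targets and hear only nodes of $\mathcal G_3$, so Lemma 4 applies to them.

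We first show that $E_*=0$. Fix $0<\tau\le1/2$, and let $h_1=1/\tau$ and $h_{s+1}=h_s^2/\tau^2$. Give both links of stage $s$ the gain $h_s$. In coupling $j$ between stages $s$ and $s+1$, give the links
$$\alpha\to o,\qquad\beta\to o,\qquad o\to u_0,\qquad o\to u_0'$$
the gains $\tau$, $1/h_{s+1}$, $1/\tau$, and $h_{s+1}^{1-j}$, respectively. Give $\omega\to u_0$ the gain $\tau^2$. Give $3\to c_0$ and $c_0\to u_0$ the gain $1$, and $2\to c_0$ the gain $\tau/h_S^2$.

These assignments are consistent by Lemma 6. Every probe marked $1$ has product $1$, and every other initial segment of a listed probe has product at most $\tau$. Lemmas 5 and 1 give a design whose entries are all within $O(\tau)$ of $\mathbf W$.

Now take any convergent design with error at most $\eta\le1/3$, and put $\theta=\eta/(1-\eta)\le1/2$. An entry of $\mathbf Z$ with target $0$, divided by one with target $1$, has modulus at most $\theta$. Let $\Gamma_s$ be the product of the two gains of stage $s$. Comparing $u_0$ and $u_2$ on the probe from $\omega$ gives $|\Gamma_1|\ge1/\theta$.

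In (6), divide the product of the two entries marked $0$ by the product of the two marked $1$. By Lemma 5, the quotient is $\Gamma_s$ divided by the gain of $u_{j-1}'\to u_j'$. So both gains of stage $s+1$ have modulus at least $|\Gamma_s|$, and $|\Gamma_{s+1}|\ge\Gamma_s^2$.

From (7), $|y_0\Gamma_S|=|Z_{u_2,2}/Z_{u_0,3}|\le1$. Hence $|y_0|\le\theta^{2^{S-1}}$. For $S\ge4$, Lemma 4 and $\theta^2\le\eta$ give
$$1-\rho(\mathbf P)\le9\eta^{2^{S-2}}\le\eta^{2^{S-3}}.$$
Take $n$ proportional to $N$, pad with isolated sensors of target zero, and set $J=S-3$. ∎

## VI. Upper Bounds: The Number of Anchors

**Theorem 3.** For every network, every target with entries in $[-1,1]$, and every $0<\eta<1$:

1. if $K=1$, then $T(\eta)=1$;
2. if $K=2$, then $\log T(\eta)=O(N^3\log(2N/\eta))$;
3. if $K=3$, then $\log T(\eta)\le2^{O(N)}\log(2/\eta)$;
4. for all $K$, $\log T(\eta)\le2^{O(\min\{N^2,\,KN\log N\})}\log(2/\eta)$.

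In particular, $E(\varepsilon)\to E_*$ as $\varepsilon\to1$. Together with Theorem 1, padded by isolated sensors, part 3 shows that the worst case of $\log T(\eta)$ with three anchors is $2^{\Theta(N)}\log(2/\eta)$ for large $N$, uniformly in $\eta$. The proof is given in Section VI-C.

### A. From Conditioning to Speed

Call a design *accurate* if its error is at most $E_*+\eta/2$. Since $E_*\le\|\mathbf W\|\le K$, an accurate design has $\|\mathbf Z\|\le3K$.

**Lemma 7.** If there is an accurate design with $\|\mathbf L\|,\|\mathbf L^{-1}\|\le H$, then $\log T(\eta)=O(N^2\log(2NH/\eta))$.

*Proof.* Let $\nu=\lceil16N^3H/\eta\rceil$. Round $\mathbf L$ and $\mathbf B$ to the nearest multiples of $1/\nu$. Add $(j/\nu)\mathbf I$ to the rounded $\mathbf L$, with an integer $0\le j\le M^2$ chosen to make all leading principal minors nonzero. This is possible because their product is a nonzero polynomial in $j$ of degree at most $M^2$.

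The resulting $\mathbf L',\mathbf B'$ differ from $\mathbf L,\mathbf B$ by at most $N^2/\nu$ in norm. Thus $\|\mathbf L'^{-1}\|\le2H$, and
$$\mathbf L'^{-1}\mathbf B'-\mathbf Z=\mathbf L'^{-1}\big[(\mathbf B'-\mathbf B)-(\mathbf L'-\mathbf L)\mathbf Z\big]$$
has norm at most $\eta/2$. Apply Lemma 10 of Appendix A to the integer matrix $\nu\mathbf L'$, obtaining $\mathbf D$. The weights $\mathbf I-\nu\mathbf D\mathbf L'$ and $\nu\mathbf D\mathbf B'$ respect the network, have limit $\mathbf L'^{-1}\mathbf B'$, and have the stated convergence time. ∎

### B. The Dependencies of a Generic Design

Choose a design $(\mathbf L^0,\mathbf B^0)$ with error less than $E_*+\eta/8$, and let $\mathbf C^0=\left[\begin{smallmatrix}\mathbf I\\ \mathbf Z^0\end{smallmatrix}\right]$. After a small perturbation, we may assume that all principal minors of $\mathbf L^0$ are nonzero, and that each set of rows of $\mathbf C^0$ has the largest rank it has in any design.

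The *rank* of a set of nodes is the rank of its rows in $\mathbf C^0$. A *basis* is an independent set of size $K$, and a *circuit* is a minimal dependent set. A *point* is a maximal set of rank one, and a *line* is a maximal set of rank two.

Let $\mathcal R$ be the set of real $N\times K$ matrices with the same independent sets of rows as $\mathbf C^0$. For $\mathbf C\in\mathcal R$, let $\mathbf Z(\mathbf C)$ be its sensor block times the inverse of its anchor block.

**Lemma 8.** There is a matrix $[-\mathbf B(\mathbf C)\,|\,\mathbf L(\mathbf C)]$ that respects the network and has at most $K+1$ nonzero entries per row, each a fixed signed $K\times K$ minor of $\mathbf C$, such that $\det\mathbf L(\mathbf C^0)\ne0$ and
$$\mathbf L(\mathbf C)\mathbf Z(\mathbf C)=\mathbf B(\mathbf C)\qquad\text{for all }\mathbf C\in\mathcal R.$$

*Proof.* Each row of $[-\mathbf B^0\,|\,\mathbf L^0]$ is a linear dependence among the rows of $\mathbf C^0$. It is a sum of dependencies supported on circuits within its support. By multilinearity of the determinant, we can retain one circuit in each row and keep the sensor block invertible.

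Extend each chosen circuit to a set of $K+1$ nodes of rank $K$. For $\mathbf C\in\mathcal R$, the signed maximal minors of these rows form their unique dependence up to scale. It is nonzero and supported on the circuit. Use its entries on the circuit as the required row. ∎

**Lemma 9.** For $K\in\{2,3\}$, there is an integer polynomial map $\psi$ from $O(N)$ parameters to $N\times K$ matrices whose image contains $\mathcal R$, and such that $\psi(\xi)\in\mathcal R$ whenever all its minors on bases are nonzero. Its entries have degree at most $d$ and absolute coefficient sums $2^{O(d)}$, where $d=2$ for $K=2$ and $d=5^N$ for $K=3$.

*Proof.* Nodes of rank zero receive the zero row. For $K=2$, assign a free vector to each point, and a free multiple of that vector to each of its nodes of rank one. The claims are immediate.

For $K=3$, order the points as in Lemma 11 of Appendix B, and choose a representative of rank one in each. Each point lies on at most two lines spanned by earlier points. Define the row of its representative as follows:

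- If there is no such line, the row is free.
- If there is one, spanned by earlier representatives with rows $\mathbf a,\mathbf b$, the row is $\xi_1\mathbf a+\xi_2\mathbf b$.
- If there are two, spanned by $\mathbf a,\mathbf b$ and by $\mathbf a',\mathbf b'$, the row is $\xi_1(\mathbf a\times\mathbf b)\times(\mathbf a'\times\mathbf b')$.

New parameters are used at each step. The other nodes of rank one in the point receive free multiples of this row. The bounds on degrees and coefficients follow by induction.

In a matrix of $\mathcal R$, distinct lines span distinct planes, and the double cross product spans their intersection. So every matrix of $\mathcal R$ is in the image.

Conversely, suppose that all bases are nonsingular in $\psi(\xi)$. Then all independent sets remain independent. On each line, every representative after the second lies in the span of two earlier ones, and hence of the first two. So all dependent sets remain dependent. ∎

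### C. Proof of Theorem 3

*Part 1.* Sensors unreachable from the anchor have limit zero in every design. Give each other sensor $v$ a nonzero value $z_v$ within $\eta$ of its target. Choose a directed tree from the anchor spanning these sensors, and give its link $w\to v$ the weight $z_v/z_w$. With all other weights zero, $\mathbf P$ is nilpotent and the error is at most $E_*+\eta$.

For the other parts, let $\mathcal Q$ be a closed cell containing $\mathbf Z^0$ in the grid of mesh $1/\lceil8K/\eta\rceil$. Every $\mathbf Z\in\mathcal Q$ has $\|\mathbf Z-\mathbf W\|\le E_*+\eta/4$. The cell is defined by integer inequalities with $O(\log(2N/\eta))$ bits.

*Part 4.* Consider the system
$$\mathbf L\mathbf Z=\mathbf B,\qquad\mathbf L\mathbf Y=\mathbf I,\qquad\mathbf Z\in\mathcal Q,$$
with $\mathbf L,\mathbf B$ respecting the network. It is feasible, quadratic, and has $O(N^2)$ unknowns. Fact 1 and Lemma 7 give the bound with $N^2$.

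Alternatively, restrict $\mathbf L,\mathbf B$ to the support in Lemma 8, and replace $\mathbf L\mathbf Y=\mathbf I$ by $y\det\mathbf L=1$. This system is feasible, has degree at most $N$, and has $O(KN)$ unknowns. Since $\mathbf L^{-1}=y\operatorname{adj}\mathbf L$, the same argument gives the bound with $KN\log N$.

*Parts 2 and 3.* We first find $\xi$, with entries bounded by some $R\ge1$, such that $\psi(\xi)=\left[\begin{smallmatrix}\mathbf I\\ \mathbf Z\end{smallmatrix}\right]$ and $\mathbf Z\in\mathcal Q$.

For $K=2$, take $\mathbf Z=\mathbf Z^0$ and normalize the vector of each point, which gives $R=6$. For $K=3$, treat both the parameters and the rows as unknowns. The recursion in Lemma 9 is then a system of degree at most five in $O(N)$ unknowns. With the conditions on the two blocks added, it is feasible at $\mathbf C^0$. Fact 1 gives $\log R\le2^{O(N)}\log(2/\eta)$.

Let $F$ be the product of $\det\mathbf L(\psi(\cdot))$ and the minors of $\psi(\cdot)$ on all bases. It has degree at most $d'=O(N^3d)$, and it is nonzero at a preimage of $\mathbf C^0$. A nonzero polynomial of degree at most $d'$ cannot vanish on a product of sets of size $d'+1$. Hence, for every positive integer $\nu$, there is $\xi'$ with entries in $\nu^{-1}\mathbb Z$, within $(d'+1)/\nu$ of $\xi$ in each entry, such that $F(\xi')\ne0$.

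Within distance one of $\xi$ in each entry, the entries of $\psi$ and their first derivatives are at most $(2R)^{O(d)}$ in modulus. The anchor block of $\psi(\xi)$ is $\mathbf I$, and $\|\mathbf Z\|\le9$. We can therefore choose
$$\log\nu=O\big(d\log(2R)+\log(2N/\eta)\big)$$
so that $\|\mathbf Z(\psi(\xi'))-\mathbf Z\|\le\eta/4$.

The matrix $\mathbf C'=\nu^d\psi(\xi')$ is integral and lies in $\mathcal R$. By Lemma 8, $(\mathbf L(\mathbf C'),\mathbf B(\mathbf C'))$ is an accurate design with integer entries of modulus at most $(2\nu R)^{O(d)}$. Since $|\det\mathbf L(\mathbf C')|\ge1$, Cramer's rule shows that Lemma 7 applies with
$$\log H=O\big(N\log N+Nd\log(2\nu R)\big).$$
This is $O(N\log(2N/\eta))$ for $K=2$, and at most $2^{O(N)}\log(2/\eta)$ for $K=3$. ∎

## VII. Conclusions

On directed networks, no method of choosing constant HDC weights can guarantee better than doubly exponential convergence time at near-optimal accuracy once there are three anchors. This holds even when each sensor hears two nodes and only has to follow one anchor. At fixed accuracy, the worst case is $2^{2^{\Theta(N)}}$ for three anchors and at most singly exponential for two. Without a limit on the number of anchors, the top exponent is nearly quadratic.

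The lower bounds use one-way links and the memoryless iteration of [1]. We leave open the worst case on undirected networks, the exact order for two anchors, and whether the factor $\log N$ in Theorem 3 is needed for fixed $K\ge4$.

## Appendix A: Diagonal Scaling

The following is a quantitative form of the theorem of Fisher and Fuller [5].

**Lemma 10.** Let $\mathbf A$ be an $M\times M$ integer matrix with entries of modulus at most $h$ and nonzero leading principal minors $\Delta_1,\dots,\Delta_M$. There is an invertible diagonal matrix $\mathbf D$ with
$$1-\rho(\mathbf I-\mathbf D\mathbf A)\ge(2Mh)^{-M(2M+1)}.$$

*Proof.* Let $\theta=(2Mh)^{-M}$ and $\Delta_0=1$. Take $d_i=\pm\theta^{2i}$, with signs such that $d_1\cdots d_k\Delta_k>0$ for all $k$. Expanding in principal minors,
$$\det(\mathbf I-\mathbf D\mathbf A/\lambda)=\sum_{S\subseteq\{1,\dots,M\}}(-1)^{|S|}\det\mathbf A_{SS}\prod_{i\in S}\frac{d_i}\lambda.$$
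Set $\lambda=\theta^{2k+1}$, with $0\le k\le M$. The modulus of the product is largest for $S=\{1,\dots,k\}$, and is at most $\theta$ times as large for every other $S$. Since $|\Delta_k|\ge1$ and every minor has modulus at most $(Mh)^M$, this term exceeds all the others together.

The sum thus has sign $(-1)^k$. The $M$ sign changes place all eigenvalues of $\mathbf D\mathbf A$ in $(\theta^{2M+1},\theta)$. ∎

## Appendix B: Ordering the Points

The independent sets of Section VI-B form a strict gammoid, and the count below is of the kind established by Mason [16] and by Ingleton and Piff [17]. We include a direct proof.

**Lemma 11.** The points can be ordered so that each lies on at most two lines spanned by earlier points.

*Proof.* Placing unit weights on vertex-disjoint paths from the anchors shows that the rank of a set is at least the number of such paths ending in it. In particular, the nodes of rank zero are exactly the unreachable ones.

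Let $\ell$ be a line. By Menger's theorem, some set $S_\ell$ of at most two nodes meets every path from the anchors to $\ell$. Let $U$ consist of the nodes outside $S_\ell$ that cannot be reached from an anchor while avoiding $S_\ell$. These are sensors, and they hear only nodes of $U\cup S_\ell$. Since $\mathbf L^0_{UU}$ is invertible, their rows lie in the span of the rows of $S_\ell$. As $\ell\subseteq U\cup S_\ell$ is maximal of rank two, $S_\ell$ has rank two and $\ell=U\cup S_\ell$.

Call the two points spanned by the nodes of $S_\ell$ the *entries* of $\ell$, and say that $\ell$ *owns* its other points. For each point $\pi$, fix a shortest path from the anchors to $\pi$. If $\ell$ owns $\pi$, this path ends in $U$, so its penultimate node lies in $\ell\setminus\pi$. That node and $\pi$ span $\ell$, so $\pi$ has at most one owner. The path also meets $S_\ell$, so some entry of $\ell$ is closer to the anchors than $\pi$.

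Let $X$ be a nonempty set of points, and let $\pi_0\in X$ be closest to the anchors. A line containing $n_\ell\ge3$ points of $X$ owns at least $n_\ell-2$ points of $X\setminus\{\pi_0\}$. Indeed, if it owns $\pi_0$, then one of its entries is outside $X$. Summing over these lines,
$$\sum_\ell n_\ell\le3\sum_\ell(n_\ell-2)\le3(|X|-1).$$
So some point of $X$ lies on at most two of them. Place it last and repeat. ∎

## References

[1] U. A. Khan, S. Kar, and J. M. F. Moura, "Higher dimensional consensus: Learning in large-scale networks," arXiv:0904.1840, 2009.

[2] U. A. Khan, S. Kar, and J. M. F. Moura, "Distributed sensor localization in random environments using minimal number of anchor nodes," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[3] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems Control Lett.*, vol. 53, 2004.

[4] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM J. Control Optim.*, vol. 48, 2009.

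[5] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[6] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[7] M.-A. Belabbas, "Sparse stable matrices," arXiv:1304.3478, 2013.

[8] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

[9] S. Segarra, A. G. Marques, and A. Ribeiro, "Distributed linear network operators using graph filters," arXiv:1510.03947, 2015.

[10] S. Kar, M. Püschel, and J. M. F. Moura, "Finite-time in-network computation of linear transforms," arXiv:2104.01502, 2021.

[11] J. E. Goodman, R. Pollack, and B. Sturmfels, "The intrinsic spread of a configuration in $\mathbb R^d$," *J. Amer. Math. Soc.*, vol. 3, 1990.

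[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.

[13] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

[14] J. Balogh, G. Kronenberg, A. Pokrovskiy, and T. Szabó, "The maximum length of $K_r$-bootstrap percolation," arXiv:1907.04559, 2019.

[15] S. Basu and M.-F. Roy, "Bounding the radii of balls meeting every connected component of semi-algebraic sets," arXiv:0911.1340, 2009.

[16] J. H. Mason, "On a class of matroids arising from paths in graphs," *Proc. London Math. Soc.*, vol. 25, 1972.

[17] A. W. Ingleton and M. J. Piff, "Gammoids and transversal matroids," *J. Combin. Theory Ser. B*, vol. 15, 1973.
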